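# GROUPED SUPERSATURATED DESIGNS ASYMPTOTICALLY MAXIMIZE THE COVERAGE PROBABILITY FOR SPARSE MAIN EFFECTS OF KNOWN SIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coverage probability of a screening experiment is the chance that the list of retained factors includes every active factor. Its maximum over all one-stage designs and all methods of analysis is determined in a large-experiment limit. The model has normal errors and sparse, independent main effects of known sign, with a bounded continuous density that is positive at zero. The expected number of active factors is proportional to the number of runs and may exceed it. The list may hold any fixed fraction of the factors. The limit is given by a convex program in two variables. It is approached by two-level designs that hold some factors fixed, pool the others into equal groups, and run a supersaturated design on the groups. Necessary and sufficient conditions are given for classical group screening to be optimal, and for holding and pooling to bring no gain. The upper bound rests on a new inequality, valid for every finite design, for the distance from a column to the span of randomly chosen columns.

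## 1 INTRODUCTION

A screening experiment is often run to shorten a long list of simulation inputs before a detailed study. An inactive factor that is kept costs some later effort, but an active factor that is dropped is lost. Allen and Bernshteyn (2003) therefore proposed choosing designs by the coverage probability $p_{COV}$, the probability that no active factor is dropped. Zheng and Allen (2007) developed a genetic algorithm with binomial subset selection to maximize this criterion by simulation.

Such a search does not reveal how large $p_{COV}$ can be or what the best designs look like. In this paper, both questions are answered for large experiments under a main effects model with known signs. The two cited papers also simulate interactions and analyze by stepwise regression. Here there are no interactions, and the analysis is optimized together with the design.

### 1.1 Supersaturated Designs and Coverage

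A design with $n$ runs and $m$ factors is a matrix $D\in[-1,1]^{n\times m}$, chosen before any response is seen. The responses are
$$y=\beta_0\mathbf 1+D\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
with $\sigma$ known. As in Box and Meyer (1986), each factor is active independently with probability $p=k/m$. Inactive factors have $\beta_j=0$.

Active factors have $\sqrt n\,\beta_j/\sigma=\tau\xi_j$. The $\xi_j$ are independent with a fixed bounded continuous density $f$ on $[0,\infty)$, and $f(0)>0$. Half-normal and exponential effects are examples. Known signs are a customary assumption in group screening (Watson 1961) and in simulation screening (Bettonvil and Kleijnen 1997).

An analysis is any rule, possibly randomized, that turns $y$ into a list of at most $um$ factors, where $u\in(0,1)$ is fixed. Let $p^*_{COV}$ be the supremum, over designs and analyses, of the probability that the list contains all active factors. Our upper bound allows $\beta_0$ to be known, and the proposed analysis does not use it. Limits are taken as
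$$n\to\infty,\qquad k/m\to0,\qquad k/n\to\kappa\in(0,\infty),\qquad kf(0)/\tau\to\lambda\in(0,\infty).\tag{1}$$
The last condition says that about $\lambda$ active effects are expected to lie within $\sigma/\sqrt n$ of zero.

### 1.2 Screening Design Optimization

There are two traditional ways to study more factors than runs. The first keeps all column correlations small, usually through the $E(s^2)$ criterion (Booth and Cox 1962, Lin 1993, Jones and Majumdar 2014). The second is group screening (Watson 1961), which gives identical columns to the factors in a group and orthogonal columns to different groups. Draguljić et al. (2014) compared the two approaches by simulation.

Probabilistic design criteria were also studied by Chatterjee et al. (2008), and by Stallrich et al. (2023) for lasso sign recovery. Han et al. (2026) treat sequential supersaturated experiments. In compressed sensing, Wu and Verdú (2012) found limits for estimating the effects, and Tulino et al. (2013) studied support error rates for random matrix ensembles. Haikin et al. (2017) gave evidence that tight frames with small correlations have especially low variance inflation on random column subsets. To our knowledge, none of this work determines the best coverage probability for a list of given length, or shows that group screening is ever optimal among all designs.

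### 1.3 The Proposed Scheme

The proposed designs have two parameters, $w\in(0,1]$ and $\gamma\ge0$.

**Hold:** Keep a fraction $1-w$ of the factors at one level and put them on the list.

**Pool:** Divide the others into equal groups with $\gamma$ active factors per group on average.

**Run:** Apply a supersaturated design with nearly orthogonal rows and small correlations to the groups.

There are $wk/\gamma$ groups. Thus $\gamma=\kappa w$ is classical group screening with one group per run, and $\gamma=0$ is the limit of negligible pooling. Define
$$v=we^{-\gamma},\qquad \delta(w,\gamma)=e^{\gamma}\Big(1-\kappa w\int_0^1e^{-\gamma t}dt\Big).\tag{2}$$
Here $v$ is the fraction of factors that lie in inactive groups. The number $\delta$ will be the efficiency with which such a group can be tested after adjusting for the active groups.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $c=\Phi(z)$ put $\zeta(c)=\int_{-\infty}^z\Phi=z\Phi(z)+\phi(z)$. Define
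$$R=\inf\Big\{\frac{v}{\sqrt\delta}\,\zeta\Big(\frac{1-u}{v}\Big):\ 0<w\le1,\ \ 0\le\gamma\le\kappa w,\ \ \delta>0,\ \ v>1-u\Big\}.\tag{3}$$
The main result, Theorem 3, is that under the model of Section 1.1 and the limit (1),
$$p^*_{COV}\longrightarrow e^{-\lambda R}.$$
So no one-stage design of any form does asymptotically better than holding and pooling.

Two facts about (3) will be used. First, $\delta>0$ forces $\kappa v<1$, and at $\gamma=0$ the two conditions are equivalent. Hence $R$ is finite exactly when $\kappa(1-u)<1$.

Second, $\delta\le1$ exactly when $\gamma\le\kappa w$. If $\gamma>\kappa w$, lowering $\gamma$ and $w$ with $v$ fixed leads to a pair with $\delta=1$. Therefore
$$R\text{ is unchanged if the constraint }\gamma\le\kappa w\text{ is dropped and }\delta\text{ is replaced by }\min(\delta,1).\tag{4}$$

Section 2 describes the designs and proves that they approach the limit. Section 3 proves the inequality for arbitrary designs and applies it to coverage. Section 4 compares the traditional strategies with the optimum, and Section 5 concludes.

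## 2 THE PROPOSED DESIGNS

### 2.1 The Proposed Method

Fix a feasible pair in (3) with $0<\gamma<\kappa w$. Put $\alpha=\gamma/(\kappa w)$ and $p_0=1-e^{-\gamma}$. Then $0<p_0<\alpha<1$ and $\delta=(\alpha-p_0)/(\alpha(1-p_0))$. Also fix $\delta'\in(0,\delta)$ and a number $z$ with $v\Phi(z)>1-u$.

Let $B$ be a large power of two and let $r=\lfloor\alpha B\rfloor$. The *base block* $A$ consists of $r$ rows of a Hadamard matrix of order $B$. Its columns divided by $\sqrt r$ are unit vectors $a_1,\dots,a_B$, and the rows are chosen so that
$$\sum_{i\ne j}\langle a_i,a_j\rangle^6=O(1/B).\tag{5}$$
Such a choice exists. For random rows, the bound of Hoeffding (1963) for sampling without replacement gives $P(|\langle a_i,a_j\rangle|>x)\le2e^{-rx^2/2}$, so (5) holds in expectation.

In this section, $d(j,T)$ is the squared distance from $a_j$ to the span of the columns in $T$. A set $T$ is *good* if the columns in $T\cup\{i,j\}$ are linearly independent for all $i,j$. Subsets of good sets are good.

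**Design.** Take a Hadamard matrix of order $N\le n/r$ with $Nr/n\to1$. Orders of the form $2^i12^j$ suffice, since $\log12/\log2$ is irrational. Normalize its first column to ones and delete that column, leaving $H'$. Assign a group of $\lfloor wm/((N-1)B)\rfloor$ factors to each column of $H'\otimes A$. Hold all other factors at $+1$, and ignore the spare runs. Kronecker products were used in a similar way by Jones et al. (2020).

**Separation.** Apply $\sigma^{-1}N^{-1/2}(H'\otimes I_r)^{\mathsf T}$ to $y$. This removes the intercept and the held factors. It leaves $N-1$ independent vectors, one per block, of the form
$$Y=\sum_{j=1}^B\theta_ja_j+\epsilon,\qquad\epsilon\sim N(0,I_r).$$
Here $\theta_j$ is $\tau\sqrt{Nr/n}$ times the sum of the $\xi$'s of the active factors in group $j$.

**Fit.** In each block, find a smallest good set $T$ whose span is within distance $\log n$ of $Y$. If there is none, keep the whole block.

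**Drop.** For $j\notin T$, let $Z_j$ be the inner product of $Y$ with the normalized residual of $a_j$ on the span of $T$. Drop group $j$ if $d(j,T)\ge\delta'$ and $Z_j\le z$. List all factors not dropped, truncating arbitrarily if there are more than $um$.

For fixed $B$, the last two steps take a bounded number of operations per block.

### 2.2 Attainment Theorem

**Lemma 1** *Let $S$ contain each column of the base block independently, with a probability that tends to $p_0$ as $B\to\infty$. Then $P(S\text{ is good})\to1$, and $\max_{j\notin S}|d(j,S)-\delta|\to0$ in probability.*

*Proof.* Put the columns in random order and let $b=B/r$. Consider $t\le t^*=\lfloor(\alpha+p_0)B/2\rfloor$. Let $G_t$ be the Gram matrix of the residuals of the last $B-t$ columns on the first $t$. Define
$$\eta_t=\frac{b(r-t)}{B-t},\qquad E_t=G_t-\eta_tI,\qquad F_t=\sum_{i,j}(E_t)_{ij}^6.$$
The $\eta_t$ exceed some constant $\eta_*>0$. Stop the process when an entry of $E_t$ first exceeds $\eta_*/4$ in absolute value. We consider one step before stopping and omit the index $t$. Constants $C$ do not depend on $B$.

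The rows of $A$ are orthogonal, so $G^2=bG$. Hence $\|E\|_{op}\le b$ and
$$E^2=(b-2\eta)E+\eta(b-\eta)I.$$
If column $l$ comes next, row and column $l$ are deleted, and the other entries of $E$ change by
$$\Delta^l_{ij}=-\frac{E_{il}E_{lj}}{G_{ll}}+\frac{b-\eta}{B-t-1}1\{i=j\}.$$
Using this formula for all $i,j$ gives $F_{t+1}\le\sum_{i,j}(E_{ij}+\Delta^l_{ij})^6$. By the identity for $E^2$,
$$\sum_l\Delta^l=-\frac{b-2\eta}{\eta}E-E\,\mathrm{diag}\Big(\frac1{G_{ll}}-\frac1\eta\Big)E+\frac{b-\eta}{B-t-1}I.$$
The entrywise 6-norm of a symmetric matrix is at most the 6-norm of its eigenvalues. Also $|1/G_{ll}-1/\eta|\le C|E_{ll}|$. So the right side has entrywise 6-norm at most $C(F^{1/6}+B^{-5/6})$, and Hölder's inequality gives
$$\Big|\sum_{i,j,l}E_{ij}^5\Delta^l_{ij}\Big|\le C(F+B^{-5}).$$
For the higher order terms, each row of $E$ has squared length at most $b^2$, so
$$\sum_{i,j,l}E_{ij}^4E_{il}^2E_{lj}^2\le\sum_{i,j,l}(E_{ij}^6+E_{il}^6)E_{lj}^2\le2b^2F,\qquad\sum_{i,j,l}E_{il}^6E_{lj}^6\le b^6F.$$
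The second term of $\Delta^l$ contributes at most $C(\sum_iE_{ii}^4/B+B^{-4})\le C(F+B^{-2})$.

Now apply $(x+\Delta)^6\le x^6+6x^5\Delta+C(x^4\Delta^2+\Delta^6)$ and average over $l$. This gives
$$\mathbb E[F_{t+1}\mid\text{past}]\le F_t+\frac CB(F_t+B^{-2}).$$
By (5), the stopped process has expectation $O(1/B)$ at every $t\le t^*$. In particular, it stops by $t^*$ with probability $O(1/B)$.

We may take $S$ to be the first $|S|$ columns, where $|S|$ is independent of the order and $|S|/B\to p_0$. Then $F_{|S|}\to0$ and $\eta_{|S|}\to\delta$ in probability. If there has been no stop, all pivots $G_{ll}$ and all $2\times2$ principal minors of $G_{|S|}$ are positive, so $S$ is good. □

**Theorem 1** *Under the model of Section 1.1 and (1), $\liminf p^*_{COV}\ge e^{-\lambda R}$, even if only two-level designs are allowed.*

*Proof.* Assume $R<\infty$. Fix the parameters of Section 2.1, including $B$, and let $n\to\infty$. Since $k/m\to0$, the number of active factors in a group tends to a Poisson variable with mean $\gamma_B=\kappa wr/B$. Note that $\gamma_B\to\gamma$ as $B\to\infty$.

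On $(0,\infty)$, the law of $\theta_j$ has density $O(1/\tau)$. On $(0,\log n]$ this density is at most
$$(1+o(1))\,\gamma_Be^{-\gamma_B}f(0)/\tau,\tag{6}$$
because a convolution of two or more copies of $f$ is at most $\|f\|_\infty^2x$ at $x$.

Consider one block, and let $S$ be its set of active groups. Apart from an event of probability $o(1/n)$, we have $\|\epsilon\|\le(\log n)^{2/3}$.

Suppose a good set $T$ omits at least $i$ members of $S$, where $i\in\{1,2\}$. Any $i$ of them have linearly independent residuals on $T$. Conditioning on everything except their effects shows that $T$ fits within distance $\log n$ with probability $O((\log n/\tau)^i)$. There are boundedly many sets $T$.

*Length of the list.* By the case $i=1$, if $S$ is good then $T=S$ with probability $1-o(1)$. For $T=S$, each $Z_j$ is standard normal. By Lemma 1, the expected fraction of groups dropped therefore has a lower limit that is at least $e^{-\gamma}\Phi(z)$ minus a quantity tending to zero as $B\to\infty$. The blocks are independent and $v\Phi(z)>1-u$. So for large $B$, truncation is needed with probability $o(1)$.

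*Loss of an active factor.* Suppose an active group $j$ is dropped. By the case $i=2$, we may assume $S\setminus T=\{j\}$, at a cost of $o(1/n)$. Then $Z_j\le z$ gives $\theta_j=O((\log n)^{2/3})$. So the good set $S\setminus\{j\}\subseteq T$ also fits, and minimality gives $T=S\setminus\{j\}$.

For that set, $Z_j$ equals $\theta_j\sqrt{d(j,T)}$ plus an independent standard normal variable. By (6), the probability that the block loses an active group is at most
$$(1+o(1))\frac{B\gamma_Be^{-\gamma_B}f(0)}{\tau}\int_0^\infty\Phi(z-\theta\sqrt{\delta'})\,d\theta .$$
The integral equals $\zeta(\Phi(z))/\sqrt{\delta'}$, and $(N-1)B\gamma_B\sim wk$. Independence of the blocks gives
$$\liminf p_{COV}\ge\exp\{-\lambda we^{-\gamma_B}\zeta(\Phi(z))/\sqrt{\delta'}\}.$$
Let $B\to\infty$, then $\delta'\uparrow\delta$ and $\Phi(z)\downarrow(1-u)/v$. Pairs with $0<\gamma<\kappa w$ are dense in the feasible set of (3), and the objective is continuous there. □

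## 3 A BOUND FOR ALL DESIGNS

### 3.1 The Aliasing Inequality

The active factors will be introduced one at a time. Each arrival uses up a dimension and takes information from the factors correlated with it. A design could concentrate this damage on a few factors in many ways. We show that none is more effective than holding and pooling. The notation is as follows.

- $x_j$ is column $j$ of $D/\sqrt n$, so $\|x_j\|\le1$.
- $S_t$, for $0\le t\le1$, is the set of factors whose clock has rung by time $t$. The factors have independent Poisson clocks of rate $\mu$.
- $J$ is a uniformly chosen factor, independent of the clocks.
- $d_\infty(j,S)$ is the squared distance from $x_j$ to the span of $\{x_l:l\in S\}$.
- $d_s(j,S)=x_j^{\mathsf T}M_Sx_j$ is its ridge version, where $M_S=(I+s^2\sum_{l\in S}x_lx_l^{\mathsf T})^{-1}$.

Let $d$ be either function. It takes values in $[0,1]$ and is nonincreasing in $S$. Given a threshold $d_0\ge0$, call $j$ *live* at $S$ if $d(j,S)>d_0$. The relative rate at which $j$ loses information is
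$$q(j,S)=\mu\sum_{l=1}^m\Big(1-\frac{d(j,S\cup\{l\})}{d(j,S)}\Big),$$
with $q=0$ when $d(j,S)=0$. The first lemma uses a weighted form of the bound of Welch (1974).

**Lemma 2** *For all $t\in[0,1]$,*
$$\mu\,\mathbb E\sum_{j\text{ live at }S_t}\frac1{q(j,S_t)}+\mu\int_0^t\mathbb E\,\#\{j\text{ live at }S_{t'}\}\,dt'\le n'\tag{7}$$
*in each of the following cases:*

*(a) $d=d_\infty$, $d_0=0$ and $n'=n$.*

*(b) $d=d_s$ with $s=n^{1/10}$, $d_0\in(0,1)$ is fixed, $m\mu=O(n)$, and $n'=n+o(n)$ uniformly over designs.*

*Proof.* Let $N_t$ count the rings up to time $t$ that find their own factor live. The second term of (7) is $\mathbb EN_t$. Write $q_j=q(j,S_t)$ and $W=\mu\sum_{j\text{ live}}1/q_j$.

(a) For live $j$, let $e_j$ be the normalized residual of $x_j$. Then $q_j=\mu\sum_{l\text{ live}}\langle e_j,e_l\rangle^2>0$. The matrix $Q=\mu\sum_{j\text{ live}}e_je_j^{\mathsf T}/q_j$ has trace $W$. Since $2/(q_jq_l)\le q_j^{-2}+q_l^{-2}$,
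$$\|Q\|_F^2=\mu^2\sum_{j,l}\frac{\langle e_j,e_l\rangle^2}{q_jq_l}\le\mu^2\sum_{j,l}\frac{\langle e_j,e_l\rangle^2}{q_j^2}=W.$$
The columns in $S_t$ have rank $N_t$, so $Q$ has rank at most $n-N_t$. The Cauchy–Schwarz inequality gives $W^2\le(n-N_t)W$. Hence $W+N_t\le n$.

(b) Write $M=M_{S_t}$ and $e_j=M^{1/2}x_j/\sqrt{d(j,S_t)}$. Members of $S_t$ have $d\le s^{-2}$, so they are not live when $n$ is large. By the Sherman–Morrison formula, adding $l\notin S_t$ lowers $d(j,S_t)$ by
$$\frac{s^2(x_j^{\mathsf T}Mx_l)^2}{1+s^2d(l,S_t)}.\tag{8}$$
Thus $q_j\ge(1-o(1))\mu\sum_{l\text{ live}}\langle e_j,e_l\rangle^2$. As in (a), $\|Q\|_F^2\le(1+o(1))W$.

Each ring counted by $N_t$ multiplies $\det M^{-1}$ by at least $s^2d_0$. Let $r_t$ be the number of eigenvalues of $M^{-1}$ above $\log n$. Since $\operatorname{tr}M^{-1}\le s^2(n+|S_t|)$, the inequality of arithmetic and geometric means gives
$$(s^2d_0)^{N_t}\le\det M^{-1}\le(\log n)^n\,s^{2r_t}\,e^{n+|S_t|}.$$
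As $N_t\le|S_t|$, it follows that $r_t\ge N_t-o(1)(n+|S_t|)$.

Let $\Pi$ project onto the other $n-r_t$ eigenvectors. For live $j$ we have $\|\Pi e_j\|^2\ge1-1/(d_0\log n)$. Therefore
$$(1-o(1))W^2\le(\operatorname{tr}\Pi Q)^2\le(n-r_t)\|Q\|_F^2.$$
This gives $W+N_t\le n+o(1)(n+|S_t|)$. Take expectations, using $\mathbb E|S_t|\le m\mu$. □

The next lemma is the central step. It conditions, in a weighted sense, on a factor remaining useful. The relative entropy of this conditioning splits into two parts, which become the held fraction and the group size.

The entropy argument is a form of the inequality of Han (1978). Its use was suggested by the theorem of Birnbaum et al. (1966) that a coherent system of independent exponential components has an increasing failure rate average.

**Lemma 3** *In either case of Lemma 2, let $c=c(J,S_1)\in[0,1]$ be a weight with $\mathbb Ec>0$ that vanishes unless $J$ is live at $S_1$. Let $\tilde P$ have density $c/\mathbb Ec$, and define*
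$$\bar c=\exp\tilde{\mathbb E}\log c,\qquad\bar d=\exp\tilde{\mathbb E}\log d(J,S_1).$$
*Then there are $w\in(0,1]$ and $\gamma\ge0$ such that, with $\kappa=m\mu/n'$ in (2),*
$$we^{-\gamma}=\mathbb Ec/\bar c,\qquad\bar d\le\delta(w,\gamma).\tag{9}$$

*Proof.* Let $\mathcal E(t)$ be the relative entropy of $\tilde P$ with respect to $P$, both restricted to $J$ and the clocks up to time $t$. Define $w=e^{-\mathcal E(0)}$ and $\gamma=\mathcal E(1)-\mathcal E(0)$. Since $\mathcal E(1)=\log(\bar c/\mathbb Ec)$, the first part of (9) holds.

We claim that
$$\mathcal E(t)\le\mathcal E(0)+\gamma t.\tag{10}$$
Cut $[0,1]$ into equal intervals. Given $J$, the clock patterns on these intervals are independent and identically distributed under $P$. They are exchangeable under $\tilde P$, because $c$ depends on the clocks only through $S_1$.

By the chain rule, the increment of $\mathcal E$ over interval $i$ is the conditional relative entropy of pattern $i$, given $J$ and the earlier patterns. By convexity, removing the first pattern from the conditioning cannot increase this quantity. By exchangeability, the result is the increment over interval $i-1$. The increments are therefore nondecreasing. This proves (10) for rational $t$, and monotonicity of $\mathcal E$ extends it to all $t$.

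For any variable $X\ge0$ determined by $J$ and the clocks up to time $t$, Jensen's inequality gives
$$\mathbb EX\ge\exp\{\tilde{\mathbb E}\log X-\mathcal E(t)\}.\tag{11}$$
Under $\tilde P$, the factor $J$ is live at all times. Put $\tilde q(t)=\tilde{\mathbb E}\,q(J,S_t)$. From (10), (11) and the concavity of the logarithm,
$$P(J\text{ live at }S_t)\ge we^{-\gamma t},\qquad\mathbb E\,\frac{1\{J\text{ live at }S_t\}}{q(J,S_t)}\ge\frac{we^{-\gamma t}}{\tilde q(t)}.$$
Let $h(t)=1-\kappa w\int_0^te^{-\gamma t'}dt'$. Substituting the last display into (7) gives $-h'(t)/\tilde q(t)\le h(t)$. Hence $h>0$ on $[0,1]$, and
$$\int_0^1\tilde q(t)\,dt\ge-\log h(1).\tag{12}$$

Finally, the generator of the chain $S_t$ sends $d(j,\cdot)$ to $-q(j,\cdot)\,d(j,\cdot)$. So for each $j$, the process
$$d(j,S_t)\exp\int_0^tq(j,S_{t'})\,dt'$$
is a martingale with mean at most one. Apply the conditional form of (11), given $J=j$, to its value at time one. Take logarithms and average over $j$ under $\tilde P$. The conditional relative entropies average to $\gamma$, so
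$$\log\bar d+\int_0^1\tilde q(t)\,dt\le\gamma.$$
Together with (12), this gives $\bar d\le e^\gamma h(1)=\delta(w,\gamma)$. □

Case (a) yields a statement that needs no limit and no model for the effects.

**Theorem 2** *Let $x_1,\dots,x_m$ be any vectors of length at most one in $\mathbb R^n$. Let $S$ contain each index independently with probability $p\in(0,1)$, and let $J$ be uniform and independent of $S$. Put $\kappa=-(m/n)\log(1-p)$ in (2). Then for every $\delta_0\in(0,1]$,*
$$P\{d_\infty(J,S)\ge\delta_0\}\le\max\{we^{-\gamma}:\ 0<w\le1,\ \gamma\ge0,\ \delta(w,\gamma)\ge\delta_0\}.$$

*Proof.* If the event has positive probability, apply Lemma 3 with $\mu=-\log(1-p)$ and with $c$ equal to its indicator. Then $\bar c=1$ and $\bar d\ge\delta_0$. □

By Lemma 1, the designs of Section 2 approach this bound for each $\delta_0<1$ as $n\to\infty$ and $p\to0$ with $\kappa$ fixed. When all columns are copies of orthonormal vectors, the left side is an expected missing mass, whose maximum for a fixed sample size was studied by Berend and Kontorovich (2012).

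### 3.2 Application to Coverage

Fix any sequence of designs and analyses satisfying (1). We may take $\beta_0=0$ and $\sigma=1$, so that $y=\sum_j\theta_jx_j+\varepsilon$. An active $\theta_j$ has density $f_\tau(x)=f(x/\tau)/\tau$ on $[0,\infty)$.

We first split off a part of this density that contains a normal component. Let $s=n^{1/10}$. Let $\chi$ be the law of $sZ$, where $Z$ is standard normal conditioned on $|Z|\le\log n$. Define
$$f^\circ(x)=\inf\{f_\tau(x')1\{x'>\log n\}:\ |x'-x|\le s\log n\}.$$
Then $f^\circ*\chi\le f_\tau1_{(\log n,\infty)}$. Also $\int f^\circ\to1$ by dominated convergence, because $f$ is continuous and $s\log n=o(\tau)$.

Let $L$ contain each factor independently with probability $p'=p\int f^\circ$, so that $mp'\sim k$. Write
$$M=M_L,\qquad H_{ij}=x_i^{\mathsf T}Mx_j,\qquad d_j=H_{jj},\qquad\omega=m^{-2}\sum_{i,j}H_{ij}^2.$$

**Lemma 4** *We have $\mathbb E\omega^2=O(n^{-2})$. Every subsequence has a further subsequence along which the empirical distribution of $d_1,\dots,d_m$ converges weakly, in probability, to a nonrandom law $\nu$ on $[0,1]$.*

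*Proof.* Let $\Sigma=m^{-1}\sum_jx_jx_j^{\mathsf T}$ and $\hat\Sigma=(mp')^{-1}\sum_{j\in L}x_jx_j^{\mathsf T}$. We have $M\preceq I$ and $M^{1/2}\hat\Sigma M^{1/2}\preceq I/(s^2mp')$. Thus
$$\sqrt\omega=\|M^{1/2}\Sigma M^{1/2}\|_F\le\|\Sigma-\hat\Sigma\|_F+\frac{\sqrt n}{s^2mp'}.$$
The matrix $mp'(\hat\Sigma-\Sigma)$ is a sum of $m$ independent centered terms. Their Frobenius norms have second and fourth moments at most $p'$. So the norm of the sum has fourth moment at most $3(mp')^2+mp'$, which proves the first claim.

Let $g$ be 1-Lipschitz. By (8), adding $l\notin L$ changes $m^{-1}\sum_jg(d_j)$ by at most $s^2m^{-1}\sum_jH_{jl}^2$. Moreover, $m^{-1}\sum_jH_{jl}^2=x_l^{\mathsf T}M\Sigma Mx_l\le\sqrt\omega$. The Efron–Stein inequality now gives
$$\operatorname{Var}\Big(\frac1m\sum_jg(d_j)\Big)\le p's^4\,\mathbb E\sum_l\Big(\frac1m\sum_jH_{jl}^2\Big)^2\le mp's^4\,\mathbb E\omega^{3/2}=O(n^{-1/10}).$$
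It remains to choose a subsequence along which the law of $d_J$ converges. □

The ratio $\rho(z)=\Phi(z)/\phi(z)=\int_0^\infty e^{tz-t^2/2}dt$ increases from $0$ to $\infty$. For $\ell>0$ and $d>0$, let $c_\ell(d)=\Phi(z)$, where $z$ solves $\rho(z)=\ell\sqrt d$. Put $c_\ell(0)=0$. Then $c_\ell$ is continuous on $[0,1]$, is less than one, and satisfies $c_\ell(d)\le\ell\sqrt d$.

**Lemma 5** *Along a subsequence as in Lemma 4, for every $\ell>0$, $\limsup p_{COV}\le e^{-\lambda R_\ell}$, where*
$$R_\ell=\int_{(0,1]}\frac{\zeta(c_\ell(d))}{\sqrt d}\,d\nu+\ell\Big(1-u-\int c_\ell\,d\nu\Big).$$

*Proof.* Fix $a>0$. For large $n$, the prior can be generated by giving each factor independently one of four types:

- *Blurred*, with probability $p'$. The effect is a center with density proportional to $f^\circ$, plus an independent draw from $\chi$.
- *Weak*, with probability $pa\inf_{[0,a]}f_\tau$. The effect is uniform on $[0,a]$.
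- *Revealed*, with the rest of the probability $p$. The effect follows the remaining part of $f_\tau$.
- *Inactive*, with probability $1-p$.

The blurred factors form the set $L$, whose law does not depend on $a$. Replacing $\chi$ by $N(0,s^2)$ changes all probabilities by at most $2k\Phi(-\log n)=o(1)$.

Now tell the analyst $L$, the centers, and the revealed factors with their effects. Each of the other $m-O_P(k)$ factors is then weak independently with a probability $\pi$ such that $m\pi\to a\lambda$. Coverage requires the set $T$ of weak factors to be on the list.

Subtract the known terms from $y$ to obtain $y'$. Let $P_0$ be its conditional law when $T$ is empty, which is $N(0,M^{-1})$. Under $P_0$, the variables $U_j=x_j^{\mathsf T}My'$ are centered normal with covariance matrix $H$. The likelihood ratio of a set $T$ with respect to $P_0$ is
$$\Lambda_T=a^{-|T|}\int_{[0,a]^T}\exp\Big(\sum_{j\in T}\theta_jU_j-\frac12\sum_{i,j\in T}\theta_i\theta_jH_{ij}\Big)d\theta.$$

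Fix an integer $i_0$. The probability that $T$ contains distinct $i,j$ with $|H_{ij}|>n^{-1/4}$ is at most $(m\pi)^2\sqrt n\,\mathbb E\omega=o(1)$. For every other $T$ of size at most $i_0$, we have $\Lambda_T\le(1+o(1))\prod_{j\in T}\Lambda_j$, where $\Lambda_j=\Lambda_{\{j\}}$.

Every list $\mathcal L$ of at most $um$ factors satisfies
$$\frac1m\sum_{j\in\mathcal L}\Lambda_j\le V_n:=\frac{\ell u}a+\frac1m\sum_{j=1}^m\Big(\Lambda_j-\frac\ell a\Big)_+.$$
Since $\Lambda_j\le e^{a|U_j|}$ and $d_j\le1$, each moment of $V_n$ under $P_0$ is bounded uniformly in $n$ and $L$. Summing over the sets $T\subseteq\mathcal L$ therefore gives
$$p_{COV}\le P(|T|>i_0)+e^{-a\lambda}\sum_{i\le i_0}\frac{(a\lambda)^i}{i!}\,\mathbb E\,\mathbb E_0V_n^i+o(1).\tag{13}$$

For jointly normal variables, expansion in Hermite polynomials gives
$$|\operatorname{Cov}(g_1(U_i),g_2(U_j))|\le|H_{ij}|\,\|g_1'(U_i)\|_2\,\|g_2'(U_j)\|_2.$$
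The summands of $V_n$ have derivatives at most $ae^{a|U_j|}$. So the variance of $V_n$ under $P_0$ is $O(\sqrt\omega)$. Using Lemma 4 and $\mathbb E_0\Lambda_j=1$, we find that $V_n$ converges in probability to $1-a^{-1}(\int g_a\,d\nu-\ell u)$. Here
$$g_a(d)=\mathbb E\min\Big(\int_0^ae^{\theta\sqrt dZ-\theta^2d/2}d\theta,\ \ell\Big),\qquad Z\sim N(0,1),$$
is continuous on $[0,1]$. The moments of $V_n$ converge as well. Letting $n\to\infty$ and then $i_0\to\infty$ in (13) gives
$$\limsup p_{COV}\le\exp\Big\{-\lambda\Big(\int g_a\,d\nu-\ell u\Big)\Big\}.$$
As $a\to\infty$, $g_a(0)$ increases to $\ell$. For $d>0$, $g_a(d)$ increases to
$$\int\min\Big(\frac{\Phi(z)}{\sqrt d},\ \ell\phi(z)\Big)dz=\frac{\zeta(c_\ell(d))}{\sqrt d}+\ell(1-c_\ell(d)).$$
Monotone convergence completes the proof. □

One property of $\zeta$ is needed. Sampford (1953) proved that the normal hazard function $\phi/(1-\Phi)$ is strictly convex, with derivative in $(0,1)$. Its value at $-z$ is $1/\rho(z)$. For $c=\Phi(z)$ we have $\zeta'(c)=\rho(z)$ and $\zeta(c)=\phi(z)\rho'(z)$. Hence
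$$\psi(c):=\frac{d\log(\zeta(c)/c)}{d\log c}=\frac{\rho(z)^2}{\rho'(z)}-1\quad\text{is positive and increasing.}\tag{14}$$
In particular, $\log(\zeta(c)/c)$ is a convex function of $\log c$.

**Theorem 3** *Under the model of Section 1.1 and the limit (1), for every $u\in(0,1)$,*
$$\lim p^*_{COV}=e^{-\lambda R},$$
*with $R$ given by (3). The limit is the same if only two-level designs are allowed. It is positive if and only if $\kappa(1-u)<1$.*

*Proof.* By Theorem 1 and Lemma 5, it suffices to show that $\sup_\ell R_\ell\ge R$ for every limit law $\nu$ in Lemma 4. As $\ell$ goes from $0$ to $\infty$, the integral $\int c_\ell\,d\nu$ rises continuously from $0$ to $\nu((0,1])$.

Suppose first that $\nu((0,1])\le1-u$. Then both terms of $R_\ell$ are nonnegative. The first tends to infinity with $\ell$ if $\nu((0,1])>0$, and the second does so otherwise.

In the remaining case, choose $\ell$ so that $c=c_\ell$ has $\int c\,d\nu=1-u$. Let $\tilde\nu=c\nu/(1-u)$, and let $\bar c$ and $\bar d$ be the geometric means of $c$ and $d$ under $\tilde\nu$. The functions $c\log c$ and $c\log d$ are bounded and continuous on $[0,1]$, because $c\le\ell\sqrt d$. Thus $0<\bar c<1$ and $0<\bar d\le1$.

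Multiply $c$ by a continuous cutoff that is zero on $[0,d_0]$ and one on $[2d_0,1]$. Apply Lemma 3 in case (b) to this weight, with $\mu=-\log(1-p')$. Then $S_1$ has the law of $L$, and $m\mu/n'\to\kappa$.

Let $n\to\infty$ and then $d_0\to0$. The pairs $(w,\gamma)$ remain in a compact set, because $we^{-\gamma}$ is at least the mean weight. A limit point satisfies
$$v=we^{-\gamma}=(1-u)/\bar c>1-u,\qquad0<\bar d\le\min(\delta(w,\gamma),1).$$
By Jensen's inequality and (14),
$$R_\ell=(1-u)\int\frac{\zeta(c)}{c\sqrt d}\,d\tilde\nu\ \ge\ \frac{(1-u)\,\zeta(\bar c)}{\bar c\sqrt{\bar d}}\ \ge\ \frac{v}{\sqrt{\min(\delta,1)}}\,\zeta\Big(\frac{1-u}v\Big).$$
The right side is at least $R$ by (4). □

## 4 COMPARISONS OF DESIGNS

Theorem 3 reduces the choice among all one-stage designs to a choice of $(w,\gamma)$. This section locates the two traditional strategies in that family. The pair $(1,0)$ holds no factor, has negligible pooling, and has efficiency $1-\kappa$. The pairs with $\gamma=\kappa w$ are orthogonal group screening designs, possibly with held factors.

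**Theorem 4** *Assume $\kappa(1-u)<1$. Put $\gamma_0=\min(\kappa,1)$ and $v_0=\gamma_0e^{-\gamma_0}/\kappa$, and let $\psi$ be as in (14).*

*(a) The pair $(1,0)$ attains $R$ if and only if*
$$\kappa<1\quad\text{and}\quad2\psi(1-u)\ge\frac{\max(\kappa,\,1-\kappa/2)}{1-\kappa}.$$

*(b) Some pair with $\gamma=\kappa w$ attains $R$ if and only if*
$$v_0>1-u\quad\text{and}\quad2\psi\Big(\frac{1-u}{v_0}\Big)\le\frac{e^{\gamma_0}-1}{\gamma_0}.$$
*That pair is then $(\gamma_0/\kappa,\gamma_0)$.*

*Proof.* Put $x=-\log w$ and $c=(1-u)e^{x+\gamma}$. By (4), problem (3) is equivalent to minimizing
$$\Omega(x,\gamma)=\log\frac{\zeta(c)}c+\frac12\max(0,-\log\delta)$$
over $x,\gamma\ge0$ with $c<1$ and $\delta>0$. The first term is convex by (14), and both of its partial derivatives equal $\psi(c)$. The function
$$\log\delta=\gamma+\log\Big(1-\kappa\int_0^1e^{-x-\gamma t}dt\Big)$$
is concave. So $\Omega$ is convex, and first order conditions are necessary and sufficient.

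The origin is feasible exactly when $\kappa<1$. There $\delta<1$, and the gradient of $\log\delta$ is $(\kappa,\,1-\kappa/2)/(1-\kappa)$. Requiring both partial derivatives of $\Omega$ to be nonnegative gives (a).

On the curve $\gamma=\kappa w$ we have $\delta=1$. Since $\psi>0$, the only candidate is the point that maximizes $v=\gamma e^{-\gamma}/\kappa$ subject to $\gamma\le\kappa$. This is $\gamma=\gamma_0$, which is feasible exactly when $v_0>1-u$. The subgradients of $\Omega$ there are
$$\psi(c)\,(1,1)-t\,(e^{\gamma_0}-1)\,(1,1/\gamma_0),\qquad0\le t\le\tfrac12.$$
Because $\gamma_0>0$, the second coordinate must vanish. This is possible exactly under the inequality in (b). The first coordinate is then $\psi(c)(1-\gamma_0)$. It is nonnegative, and it is zero whenever $x>0$, so no further condition arises. □

For example, take two runs per expected active factor, so that $\kappa=1/2$. Holding and pooling bring no gain for $u$ up to about $0.39$. Orthogonal group screening is optimal for $u$ above about $0.66$. Between these values, an intermediate member of the family is strictly better than both.

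When $\kappa\ge1$, orthogonal group screening is optimal for $\kappa(1-u)$ up to about $0.24$. It then has one active factor per group on average. For larger values of $\kappa(1-u)$ below one, the optimum has more groups than runs. When $\kappa(1-u)\ge1$, the coverage probability of every one-stage design tends to zero.

## 5 CONCLUSIONS

The largest attainable coverage probability has been found, in the limit (1), for sparse independent main effects of known sign with a bounded continuous density positive at zero. The result covers every list fraction and every positive ratio of active factors to runs. In this setting, the search over design matrices reduces to a convex problem in the held fraction and the group size. Constant and fully aliased columns are usually excluded from supersaturated designs, yet they yield the optimum when lists are long or active factors are numerous.

Several questions remain. Known signs were used in (6) to rule out cancellation within a group, and the optimum for effects of both signs is not determined here. Interactions and sequential designs are also outside the model. Theorem 2 holds for every finite design, but Theorem 3 is asymptotic and gives no rate. For small experiments, searches such as that of Zheng and Allen (2007) remain necessary, and the present results suggest including held and pooled columns among their candidates.
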